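# On the Structural Tractability of Minimal Constraint Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A constraint network is minimal if each tuple of each of its relations occurs in a solution. Gottlob proved that finding a solution is NP-hard despite this guarantee, and asked which restrictions on the schema make it tractable. We answer this question for fixed-parameter tractability, with the schema as parameter and relations listed explicitly. Over any recursively enumerable class of schemas, minimal networks are fixed-parameter tractable if and only if arbitrary networks are. Unless FPT = W[1], this happens exactly at bounded submodular width, and for bounded arity, polynomial time is possible exactly at bounded treewidth. Under the Exponential Time Hypothesis (ETH), the best running-time exponent for each schema of submodular width $w$ lies between $\Omega(w/\log 2w)$ and $O(w)$. This holds even if every tuple is labelled with the exact fraction of solutions that contain it. Under the same assumptions, we obtain the same frontier and exponent bounds for testing minimality and join dependencies. Under ETH they also hold for the consistency of marginal distributions.

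## 1 Introduction

This paper determines over which schemas minimal constraint networks can be solved efficiently. We first treat the computation of a solution, and then the related recognition and decomposition problems.

### 1.1 Minimal networks over arbitrary schemas

The *schema* of a constraint network is the set of its constraint scopes. A network is *minimal* if each of its relations is the projection of the solution set to the corresponding scope. Montanari [20] introduced the notion for the schema that contains all pairs of variables. For an arbitrary schema, a minimal network is what one obtains by compiling a solution space into a chosen family of projections. In database terms, it is a globally consistent instance.

Minimality can make a network easier. Take the schema $\{XY,YZ,XZ\}$. Solving an arbitrary network over it amounts to finding a triangle in a tripartite graph. If the network is minimal, one may pick any tuple over $XY$ and look up a matching value of $Z$, which takes nearly linear time.

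The usual hardness proofs also break down. They embed a hard instance into part of the schema and leave the remaining scopes unconstrained. But the Boolean network $X=Y,\ Y=Z$ is minimal, and ceases to be so when the full relation over $XZ$ is added. A reduction must supply the true projection of the solution set on *every* scope, without knowing a single solution.

### 1.2 Computing solutions under structural restrictions

Gottlob [10] proved Dechter's conjecture that computing a solution to a minimal network is NP-hard. His proof uses complete schemas, which contain all scopes up to a given arity. Later work carried his method to small domains [7] and to fixed constraint languages [2, 13]. In the last section of [10], Gottlob asks for restrictions that make the problem tractable over user-defined schemas, and notes that bounded hypertree width suffices.

For arbitrary networks the corresponding question is well understood. Grohe [11] showed that, for recursively enumerable classes of bounded arity, bounded treewidth characterizes tractability unless FPT = W[1]. Marx [19] showed that, under ETH and without the arity bound, bounded submodular width characterizes fixed-parameter tractability. The reductions behind these theorems do not produce minimal networks. This leaves room for classes of schemas on which minimality turns an intractable problem into a tractable one.

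We show that no recursively enumerable class of this kind exists for fixed-parameter tractability (Theorem 3.1). This equivalence needs no complexity assumption. Under ETH, we also determine the best exponent for each single schema up to a factor logarithmic in its submodular width (Theorem 3.2). The lower bound holds even if the solver receives the exact marginals of a uniformly random solution.

The proof has three parts.

1. We make a hard instance so symmetric that, if it is solvable, any solution to a bounded number of its constraints extends to a full solution.
2. We find many scopes in the given schema, called *hubs*, with routes between them. No scope sees a substantial part of the routes of more than 128 hubs.
3. We place one constraint at each hub and spread its data along the routes in coded form. Each scope then learns only about 128 constraints, so its true projection can be computed.

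The first step develops Gottlob's Symmetry Lemma, and routing along concurrent flows follows Marx [18, 19]. Several ideas come from cryptography: hiding which of several copies is genuine [6], computing on polynomial shares [3, 23], and wire-tap codes [21]. Broadbent and Grilo [5] used locally simulatable encodings in a related way to prove the hardness of the quantum marginal problem. Our contribution is to achieve such an encoding inside an arbitrary prescribed schema, with a polynomial blow-up whose degree is independent of the schema.

### 1.3 Minimality checking, marginals, and join dependencies

Testing minimality is NP-complete [10, 14], as is testing whether given marginals come from a joint distribution [22]. Testing whether a relation is the join of its projections is coNP-complete [10, 17]. In Section 4 we show that, under ETH, submodular width determines the exponent of all three problems up to a logarithmic factor. For the first and the third, the frontier of fixed-parameter tractability over recursively enumerable classes already follows from FPT ≠ W[1]. Section 5 summarizes the results and poses some questions.

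## 2 Preliminaries and basic definitions

We write $[k]=\{1,\dots,k\}$. Logarithms have base 2.

**Schemas and networks.** A *schema* $S$ is a finite nonempty set of finite nonempty sets of variables, called *scopes*. Their union is $var(S)$. A *network* $N$ over $S$ has one relation $R_e$ for each $e\in S$, given as a list of tuples. Domain sizes are unrestricted. A *solution* is an assignment to $var(S)$ whose restriction to each $e$ lies in $R_e$. The set of solutions is $sol(N)$. Projection to $e$ is written $\Pi_e$, and $\Pi_S(\rho)$ is the network of all projections of a relation $\rho$ to the scopes of $S$.

**Minimal and exact networks.** $N$ is *minimal* if $N=\Pi_S(sol(N))$. In a *weighted* network, the tuples of each relation carry positive rational weights that sum to 1. A weighted network is *exact* if it is solvable and the weight of each tuple is the fraction of solutions that extend it. Exact networks are minimal.

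**The problems.** Besides CSP, which asks whether a network is solvable, we consider five problems.

- SOLVE: given a solvable minimal network, compute a solution.
- EXACT-SOLVE: given an exact network, compute a solution.
- MIN: decide whether a network is minimal.
- MARG: decide whether the weights of a weighted network are the marginals of some distribution on full assignments.
- JD: given $S$ and a relation $\rho$ over $var(S)$, decide whether $sol(\Pi_S(\rho))=\rho$.

The first two are promise problems, and an algorithm for them may behave arbitrarily on other inputs.

**Complexity.** Let $n$ be the input size. A problem is *fixed-parameter tractable* (FPT) over a class of schemas if it can be solved over that class in time $f(S)\,n^{O(1)}$ with $f$ computable. Its *exponent* over a single schema $S$ is the infimum of all $a\ge1$ such that it can be solved over $S$ in time $O(n^a)$.

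The assumption FPT ≠ W[1] says that Clique is not FPT in the size of the clique. By the Sparsification Lemma [15], ETH implies that for some $\eta>0$, 3SAT with $M$ clauses cannot be decided in time $O(2^{\eta M})$.

**Connected sets and width.** Two variables are *adjacent* if they share a scope. A set of variables is *connected* if it is nonempty and induces a connected graph. We often use the fact that two connected sets meeting the same scope have a connected union.

A *tree decomposition* of $S$ is a tree of sets of variables, called bags, such that each scope lies in a bag and the bags containing any one variable form a subtree. Call a set function $b$ on $var(S)$ *admissible* if it is monotone and submodular, $b(\emptyset)=0$, and $b(e)\le1$ for all $e\in S$. The *submodular width* is

$$subw(S)=\sup_{b\text{ admissible}}\ \ \min_{\text{tree decompositions}}\ \ \max_{\text{bags }B}\ b(B).$$

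It is at least 1. If $S$ has arity $r$ and treewidth $tw$, then $(tw+1)/r\le subw(S)\le tw+1$.

The splitting algorithm of Marx gives the following; see also [1, 4] for this form.

**Proposition 2.1** (Marx [19]). *From a network $N$ over $S$ one can compute, in time $f(S)\,n^{O(subw(S))}$ with $f$ computable, a list of networks whose solution sets have union $sol(N)$. Each of them has as its schema the bags of a given tree decomposition of $S$.*

**Corollary 2.1.** *All five problems can be solved in time $f(S)\,n^{O(subw(S))}$ with $f$ computable. For bounded treewidth, SOLVE, MIN and JD can be solved in polynomial time.*

**Proof.** Dynamic programming on the networks of Proposition 2.1 decides CSP. For bounded treewidth, CSP is polynomial [9].

Replacing a relation by one of its tuples preserves the schema. Hence polynomially many CSP tests suffice to check each tuple for MIN, or to build a solution scope by scope. They also suffice to list up to $|\rho|+1$ solutions of $\Pi_S(\rho)$ by backtracking without dead ends, which decides JD.

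For MARG, represent each solution by the 0/1 vector of the tuples it uses. The question is whether the weight vector lies in the convex hull of these vectors. Dynamic programming optimizes any linear function over this polytope. The equivalence of optimization and separation [12] then decides membership. □

## 3 Hardness of computing solutions over a prescribed schema

Our reductions pass through instances with few, large constraints. An *$(m,D)$-system* is a list of $m$ constraints over Boolean variables. Each constraint has at most $D$ variables and is given by its truth table, and each variable occurs in some constraint. For a set $U$ of constraint indices, let $X_U$ be the set of variables of these constraints. A *$U$-solution* is an assignment to $X_U$ that satisfies them.

### 3.1 A Symmetry Lemma for large constraints

Gottlob's supersymmetry concerns assignments to a few variables. We need a version for assignments to a few entire constraints.

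**Definition 3.1.** A system is *$t$-extensible* if it is unsolvable or if, whenever $|U|\le t$, every $U$-solution extends to a solution. It is *uniformly $t$-extensible* if, in addition, the number of extensions depends only on $U$.

**Lemma 3.1** (Symmetry Lemma). *Fix $t\ge1$ and let $T=t+1$. From an $(m,D)$-system $\Phi$ with $m>t$ one can compute, in time $2^{O(D+Tm)}$, a $t$-extensible $(Tm,\,D+2Tm)$-system $\Psi$ that is solvable iff $\Phi$ is.*

**Proof.** Take $T$ disjoint copies of the variables of $\Phi$. Index the constraints of $\Psi$ by $[T]\times[m]$, and call $G_i=\{i\}\times[m]$ the $i$-th *group*. For each ordered pair $(u,h)$ of indices, including $u=h$, add a Boolean variable $\pi_{u,h}$. If its value is 1, we say that $u$ *pardons* $h$.

Constraint $h=(i,a)$ requires two things:

- (P1) There is a group in which $h$ pardons nobody.
- (P2) Copy $i$ satisfies the $a$-th constraint of $\Phi$, or more than $tm$ indices pardon $h$.

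Its variables are copy $i$ of the variables of that constraint, together with all $\pi_{h,u}$ and $\pi_{u,h}$.

Consider a solution of $\Psi$. By (P1), each of the $Tm$ indices withholds its pardon from an entire group. Some group $G_i$ is treated in this way by at least $m$ indices. Its members receive at most $Tm-m=tm$ pardons each. By (P2), copy $i$ solves $\Phi$.

Conversely, let $\Phi$ be solvable and take a $U$-solution with $|U|\le t$. Choose a group $G_j$ disjoint from $U$. No variable of copy $j$ lies in $X_U$, so we may assign a solution of $\Phi$ to this copy. For $u,h\notin U$, set $\pi_{u,h}=1$ iff $h\notin G_j$. Give all remaining variables the value 0.

The constraints in $U$ still hold. Every other constraint satisfies (P1) by means of $G_j$. Members of $G_j$ satisfy (P2) through copy $j$. An index outside $U\cup G_j$ receives at least $Tm-t>tm$ pardons. We have thus extended the $U$-solution. The case $U=\emptyset$ shows that $\Psi$ is solvable. □

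### 3.2 Layouts

**Definition 3.2.** A *$k\times L$ layout* in $S$ consists of scopes $r_1,\dots,r_k$ and $c_1,\dots,c_L$, with repetitions allowed, and a matrix of connected sets $B_{h,l}$ such that $B_{h,l}$ meets both $r_h$ and $c_l$. The scopes $r_h$ are its *hubs*. Its *depth* is the largest number of entries that meet a single scope of $S$. The layout is *tight* if its depth is at most $32L$. The *throughput* $thr(S)$ is the supremum of $kL/\text{depth}$ over all layouts.

A layout is a concurrent flow of the kind used in [18, 19]; the clique embeddings of [8] are a related notion. Each entry meets some scope, so $1\le thr(S)\le|S|$.

**Proposition 3.1.** *There is a constant $c_0>0$ such that every schema $S$ of submodular width $w$ has $thr(S)\ge c_0\,w/\log 2w$.*

Marx [19] constructs flows of total value $\Omega(w^{1/4})$. We derive the sharper estimate from his theorem on highly connected sets in Appendix A. For the classification in Theorem 3.1, it matters only that throughput is unbounded whenever submodular width is.

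High throughput is not yet enough for us. Each hub meets at least $L$ entries, and we need that no scope meets many more. We next show that this costs only a constant factor.

**Lemma 3.2.** *Suppose a $k\times L$ matrix satisfies Definition 3.2, except that at most $kL/8$ entries are missing. If the entries that are present have depth $d$, then $thr(S)\ge kL/(8d)$.*

**Proof.** Doubling all columns, we may assume that $L$ is even. Call a row good if it misses at most $L/4$ entries. There are $k'\ge k/2$ good rows. For each ordered pair $(h,h')$ of good rows, choose distinct columns $l_1,\dots,l_{L/2}$ in which both rows have entries.

Form a new layout on the good rows. It has a column $(h',j)$ with scope $r_{h'}$ for each good $h'$ and each $j\in[L/2]$. The entry of this column in row $h$ is $B_{h,l_j}\cup B_{h',l_j}$, which is connected because both parts meet $c_{l_j}$.

There are $k'^2L/2$ new entries, and each old entry is used in at most $2k'$ of them. Hence $thr(S)\ge k'L/(4d)\ge kL/(8d)$. □

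**Lemma 3.3.** *For each positive integer $k\le thr(S)/2$, there is a tight layout in $S$ with $k$ rows.*

**Proof.** Let $\theta=thr(S)$. Take a $p\times q$ layout of depth $d\le 2pq/\theta$. By repeating all columns equally often, we may assume $pq\ge8\theta$. Put $s=\lceil pq/(8\theta)\rceil$. Then $s\le pq/(4\theta)$ and $d\le16s$.

For $g=1,\dots,k$, choose a scope $r'_g$ and remove $s$ of the remaining entries that meet it. This is always possible. At most $ks\le pq/8$ entries have been removed, so by Lemma 3.2 the others have depth at least $pq/(8\theta)$, and hence at least $s$.

The new layout has hubs $r'_1,\dots,r'_k$ and a column $(j,l)$ with scope $c_l$ for each $j\in[s]$ and $l\in[q]$. Suppose the $j$-th entry removed at step $g$ is $B_{h,l'}$. Then the new entry in row $g$ and column $(j,l)$ is $B_{h,l'}\cup B_{h,l}$, with both parts taken from the original matrix. It is connected because both parts meet $r_h$, and it meets $r'_g$ and $c_l$.

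An old entry occurs at most $q$ times as a first part. It occurs as a second part once for each removed entry of its row, which is again at most $q$ times. The depth is therefore at most $2qd\le32sq$, and there are $sq$ columns. □

### 3.3 The Transfer Lemma

**Lemma 3.4** (Transfer Lemma). *Suppose we are given a schema $S$, a tight layout in $S$ with $k$ rows, and a $(k,D)$-system $\Psi$. One can compute a network $N$ over $S$, with weights on its nonempty relations, such that:*

- *(a) $N$ is solvable iff $\Psi$ is;*
- *(b) if $\Psi$ is solvable and 128-extensible, then $N$ is minimal;*
- *(c) if $\Psi$ is solvable and uniformly 128-extensible, then $N$ is exact.*

*The running time is $F\cdot2^{O(D)}$. Here $F$ is computable from $S$ and the layout, and the constant in the exponent is absolute.*

**Proof.** We may assume that the number $L$ of columns is even. Constraint $h$ will be checked at the hub $r_h$.

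*Messages.* For each ordered pair $p=(h,h')\in[k]^2$ we create a bit string, the *message* $p$, which is said to *involve* $h$ and $h'$. For each variable $x$ of $\Psi$, list the constraints containing it as $h_1,\dots,h_j$. Put a copy of $x$ into each of the messages $(h_1,h_2),\dots,(h_j,h_1)$. For $j=1$ this is the single message $(h_1,h_1)$. Let $D_p$ be the length of message $p$. The messages involving any one index have total length at most $2D$.

*Symbols.* Let $b_p=\lceil2D_p/L\rceil+L$, and let $\mathbb F_p$ be the field with $2^{b_p}$ elements. We represent message $p$ by $L$ *symbols* $z_{p,1},\dots,z_{p,L}\in\mathbb F_p$. To decode them, multiply this vector by a fixed $(L/2)\times L$ Vandermonde matrix with distinct nodes, and take the first $D_p$ bits of the result. Any $L/2$ columns of the matrix are linearly independent. This gives the wire-tap property:

> (W) If at most $L/2$ symbols of $p$ are fixed, then each value of the message is decoded from the same positive number of completions. This number does not depend on the values of the fixed symbols.

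The symbol $z_{(h,h'),l}$ is *stored* at every variable of the connected set $B_{h,l}\cup B_{h',l}$. A value of a variable of $N$ is a list of values for the symbols stored there.

*Relations.* Fix a scope $e$. Let $n_h(e)$ be the number of entries in row $h$ that meet $e$, and put

$$U(e)=\{h: n_h(e)\ge L/4\}.$$

Tightness gives $|U(e)|\le128$. Also $h\in U(r_h)$, because $n_h(r_h)=L$.

Let $Z_e$ be the set of symbols stored at some variable of $e$. Let $Z_e^+$ consist of $Z_e$ and all symbols of the messages that involve an index in $U(e)$. Let $A_e$ be the set of assignments to $Z_e^+$ with the following property: when the messages involving an index in $U(e)$ are decoded, all copies of the same variable agree, and their values form a $U(e)$-solution.

The relation $R_e$ consists of the restrictions of members of $A_e$ to $Z_e$, read as tuples over $e$. The weight of a tuple is the fraction of $A_e$ that restricts to it.

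*Running time.* For each $h$, the sum of $b_p$ over the messages involving $h$ is at most

$$b=4D/L+2k(L+1).$$

The symbols in $Z_e$ thus have at most $\sum_h n_h(e)\,b\le32Lb$ bits. The further symbols in $Z_e^+$ have at most $128Lb$ bits. The total is at most $640D+320kL(L+1)$, so exhaustive enumeration computes $A_e$ in the stated time.

*Proof of (a).* Let $\Sigma$ be the set of assignments to all symbols for which the decoded copies of each variable agree and form a solution of $\Psi$. By (W), $\Sigma$ is nonempty iff $\Psi$ is solvable. Each member of $\Sigma$ restricts to a member of every $A_e$, and therefore gives a solution of $N$.

Conversely, take a solution of $N$. Two adjacent variables that store the same symbol give it the same value, since they occur together in a tuple. Each symbol is stored on a connected set, so it receives a single value.

All symbols of the messages involving $h$ belong to $Z_{r_h}$, and $h\in U(r_h)$. The relation at $r_h$ therefore ensures that the copies in these messages agree and satisfy constraint $h$. Consecutive copies of a variable lie in messages that involve a common index, so all its copies agree. Thus we may identify $sol(N)$ with $\Sigma$.

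*Proof of (b) and (c).* Let $\alpha\in A_e$, and let $\bar\alpha$ be the $U(e)$-solution it encodes. To extend $\alpha$ to a member of $\Sigma$, we first choose a solution of $\Psi$ extending $\bar\alpha$. We then complete the symbols of each message $(h,h')$ with $h,h'\notin U(e)$, so that it decodes according to this solution.

For such a message, $\alpha$ fixes at most $n_h(e)+n_{h'}(e)<L/2$ symbols. By (W), the number of extensions of $\alpha$ in $\Sigma$ is therefore

$$\kappa_e\cdot\#\{\text{solutions of }\Psi\text{ extending }\bar\alpha\},$$

where $\kappa_e>0$ does not depend on $\alpha$.

Under the hypothesis of (b), this number is positive, so every tuple of $R_e$ extends to a solution. Under that of (c), it is the same for all $\alpha$. A uniformly random solution then restricts to a uniformly random member of $A_e$, so the weights are exact. □

### 3.4 Intractability of computing solutions

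**Theorem 3.1.** *Let $\mathcal S$ be a recursively enumerable class of schemas.*

- *(a) SOLVE is FPT over $\mathcal S$ iff CSP is FPT over $\mathcal S$.*
- *(b) Unless FPT = W[1], SOLVE is FPT over $\mathcal S$ iff $\mathcal S$ has bounded submodular width.*
- *(c) Suppose $\mathcal S$ has bounded arity. Unless FPT = W[1], SOLVE is solvable in polynomial time over $\mathcal S$ iff $\mathcal S$ has bounded treewidth.*

**Proof.** Suppose that $\mathcal S$ has unbounded submodular width and that an algorithm $A$ solves SOLVE over $\mathcal S$ in time $f(S)\,n^a$. We show that Clique is FPT. Given a graph $G$ with $v$ vertices and a number $q\ge2$, proceed as follows.

1. Describe $q$ vertices by $\lceil\log v\rceil$ bits each. For each pair, add a constraint saying that the two vertices are adjacent. Repeat constraints if necessary to obtain an $(m,2\lceil\log v\rceil)$-system with $m>128$, where $m$ depends only on $q$.
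2. Apply Lemma 3.1 with $t=128$. The resulting system $\Psi$ has $k=129m$ constraints.
3. Enumerate the schemas $S\in\mathcal S$ and their layouts by dovetailing, until a tight layout with $k$ rows appears. By Proposition 3.1 and Lemma 3.3 the search ends. Its duration depends only on $q$.
4. Apply Lemma 3.4 to obtain a network $N$ over $S$.
5. Run $A$ on $N$ up to its time bound, and accept iff it outputs a solution of $N$.

If $G$ has a $q$-clique, then $N$ is solvable and minimal, so we accept. Otherwise $N$ has no solution, and we reject. The total time is $g(q)\,v^{O(1)}$ for a computable $g$. Together with Corollary 2.1, this proves (b). Part (c) follows as well, since for bounded arity the two widths are bounded simultaneously.

For (a), a CSP algorithm finds solutions by the self-reduction in Corollary 2.1. Conversely, let SOLVE be FPT. If the submodular width is bounded, then CSP is FPT by Proposition 2.1. Otherwise Clique is FPT, as just shown. Given a network over $S$, form the graph whose vertices are its tuples, joining tuples of different relations that agree on their common variables. The network is solvable iff this graph has a clique of size $|S|$. So CSP is FPT in this case too. □

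### 3.5 The case of exact marginals

Lemma 3.1 hides which local assignments come from a genuine solution, but it does not equalize their frequencies. To do so, we replace the copies by shares.

**Lemma 3.5** (Uniform Symmetry Lemma). *Fix $t\ge1$. From a 3SAT instance $\varphi$ with $M$ clauses and a number $m\ge1$ one can compute a uniformly $t$-extensible $((3t+1)m,\,D)$-system that is solvable iff $\varphi$ is satisfiable. Here $D=O(M/m+1)$, and the time is $(Mm)^{O(1)}2^{O(D)}$.*

**Proof.** Let $T=3t+1$. Fix a finite field $\mathbb F$ of characteristic 2 with distinct nonzero elements $\xi_1,\dots,\xi_T$. We use variables over $\mathbb F$, each of which stands for $\log|\mathbb F|$ Boolean variables. By interpolation, there are $\lambda_i\in\mathbb F$ with $Q(0)=\sum_i\lambda_iQ(\xi_i)$ for all polynomials $Q$ of degree at most $3t$.

Write a clause $C$ as a set of at most three pairs $(v,\beta)$, where giving the variable $v$ the value $\beta\in\{0,1\}$ satisfies $C$. Let $Y$ be the set of assignments $x$ of field elements to the variables of $\varphi$ such that

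$$\prod_{(v,\beta)\in C}(x_v-\beta)=0\qquad\text{for all clauses }C.$$

Then $Y\ne\emptyset$ iff $\varphi$ is satisfiable, because values outside $\{0,1\}$ can be replaced by 0.

*Tests.* For each variable $v$ introduce *shares* $s_{v,1},\dots,s_{v,T}$. A set of $2t$ homogeneous linear tests expresses that $s_{v,i}=Q_v(\xi_i)$ for a polynomial $Q_v$ of degree at most $t$. For each clause $C$, add the test

$$\sum_{i=1}^T\lambda_i\prod_{(v,\beta)\in C}(s_{v,i}-\beta)=0 .$$

All tests hold iff the shares come from polynomials $Q_v$ of degree at most $t$ with $(Q_v(0))_v\in Y$. There are $O(M)$ tests. Each test $\tau$ has the form $\sum_i g_{\tau,i}=0$, where $g_{\tau,i}$ is a function of at most three shares with index $i$.

*Constraints.* For each test $\tau$ and each two-element set $\{i,j\}\subseteq[T]$, introduce a *mask* $z_{\tau,\{i,j\}}\in\mathbb F$. Replace $\tau$ by the $T$ equations

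$$g_{\tau,i}=\sum_{j\ne i}z_{\tau,\{i,j\}}.\tag{$E_{\tau,i}$}$$

Divide the tests evenly into $m$ blocks. Constraint $(i,a)\in[T]\times[m]$ is the conjunction of the equations $E_{\tau,i}$ for the tests $\tau$ in block $a$. It has $O(M/m+1)$ Boolean variables.

We use the following fact about a complete graph with at least one vertex. In characteristic 2, the linear map that sends edge labels to their sums at the vertices has as its image the vectors with coordinate sum zero. So the equations for $\tau$ can be satisfied by some masks iff $\tau$ holds. This proves the claim about solvability.

*Counting extensions.* Fix a $U$-solution with $|U|\le t$. We choose an extension in three stages.

First, choose $x\in Y$.

Second, for each $v$ choose $Q_v$ with $Q_v(0)=x_v$ that agrees with the shares already fixed. At most $t$ shares of $v$ are fixed. Hence the number of choices is positive and depends only on how many are fixed.

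Third, choose the remaining masks of each test $\tau$. If $\tau$ lies in block $a$, let $I=\{i:(i,a)\in U\}$. The masks already fixed are those on pairs meeting $I$, and they satisfy $E_{\tau,i}$ for $i\in I$. The others label the complete graph on the nonempty set $[T]\setminus I$. Their required vertex sums add up to

$$\sum_{i\notin I}\Big(g_{\tau,i}+\sum_{j\in I}z_{\tau,\{i,j\}}\Big)=\sum_{i\notin I}g_{\tau,i}+\sum_{j\in I}g_{\tau,j}=0 .$$

The number of choices is therefore positive and depends only on $|I|$.

None of these counts depends on the values in the $U$-solution. □

**Theorem 3.2.** *Assume ETH. There is a constant $c>0$ such that, over every schema $S$, the exponents of SOLVE and EXACT-SOLVE are at least $c\cdot thr(S)$. Consequently, they lie between $\Omega(w/\log2w)$ and $O(w)$, where $w=subw(S)$ and the constants do not depend on $S$.*

**Proof.** An algorithm for SOLVE also solves EXACT-SOLVE, so it suffices to treat the latter. Suppose it is solvable over $S$ in time $O(n^a)$ with $a\ge1$. Let $\theta=thr(S)$. By taking $c\le1/770$, we may assume $\theta\ge770$.

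Put $m=\lfloor\theta/770\rfloor$. By Lemma 3.3, fix a tight layout with $385m$ rows. Given $\varphi$ with $M$ clauses, apply Lemma 3.5 with $t=128$, and then Lemma 3.4. The resulting network is exact if $\varphi$ is satisfiable and unsolvable otherwise. Run the assumed algorithm up to its time bound and check its output.

This decides 3SAT in time $O(M^{O(1)}2^{CaM/\theta})$ for an absolute constant $C$. By ETH, $Ca/\theta\ge\eta$. The second assertion follows from Proposition 3.1 and Corollary 2.1. □

The logarithm enters only through Proposition 3.1. For the complete schemas of [10], it disappears.

**Corollary 3.1.** *Assume ETH, and let $2\le r\le v$. Over the schema of all scopes of size at most $r$ on $v$ variables, SOLVE and EXACT-SOLVE have exponent $\Theta(v/r)$.*

**Proof.** Name the variables $X_1,\dots,X_v$. The sets $B_{h,l}=\{X_h,X_l\}$ form a $v\times v$ layout of depth at most $2rv$, so the throughput is at least $v/(2r)$. The variables can be covered by $\lceil v/r\rceil$ scopes, which bounds the submodular width. □

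## 4 Network recognition and structure identification

We now apply the two reductions of Section 3 to the decision problems.

### 4.1 Minimality and consistency of marginals

**Theorem 4.1.** *Unless FPT = W[1], MIN is not FPT over any recursively enumerable class of unbounded submodular width. Under ETH, MIN and MARG have exponent $\Omega(thr(S))$ over every schema $S$.*

**Proof.** Consider the network $N$ built in the proof of Theorem 3.1 or 3.2. If it has an empty relation, the original instance is negative and we can reject it. Otherwise, $N$ is minimal iff the original instance is positive, since an unsolvable network with nonempty relations is not minimal.

In the reduction of Theorem 3.2, the weights of a positive instance are the marginals of the uniform distribution on $sol(N)$. Conversely, any distribution with these marginals is supported on $sol(N)$, so none exists for a negative instance. □

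### 4.2 Join dependencies

Gottlob's reduction for JD pads each tuple with an identifier [10]. Over a general schema this can create unwanted tuples in the join, because a scope may separate the other variables. We first pass to a part of the schema where this cannot happen.

For nonempty $W\subseteq var(S)$, let $S[W]$ consist of the nonempty sets $e\cap W$ with $e\in S$. Call $S[W]$ *inseparable* if, for each of its scopes $e$, the set $W\setminus e$ is connected and every variable of $e$ has a neighbour in it.

**Lemma 4.1.** *If $subw(S)>1$, then some inseparable $S[W]$ satisfies $subw(S[W])\ge subw(S)$.*

**Proof.** Choose an inclusion-minimal $W$ with $subw(S[W])\ge subw(S)$. Let $e$ be a scope of $S[W]$. Then $e\ne W$, since otherwise the width would be at most 1. Let $C$ be a connected component of $W\setminus e$, and let $K\subseteq e$ be the set of its neighbours in $e$.

Suppose that $W_1=C\cup K$ differs from $W$, and let $W_2=W\setminus C$. Both are proper subsets of $W$. Each scope of $S[W]$ lies in one of them, and $W_1\cap W_2=K\subseteq e$. Tree decompositions of $S[W_1]$ and $S[W_2]$ can therefore be joined at bags containing $K$.

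Admissible functions restrict to admissible functions, so $subw(S[W])\le\max_i subw(S[W_i])$. This contradicts the choice of $W$. Hence $C=W\setminus e$ and $K=e$. □

**Theorem 4.2.** *Unless FPT = W[1], JD is not FPT over any recursively enumerable class of unbounded submodular width. Under ETH, JD has exponent $\Omega(w/\log2w)$ over every schema of submodular width $w$.*

**Proof.** Let $S[W]$ be inseparable and let $N$ be a network over $S[W]$. Call a tuple $u\in R_e$ *usable* if its restriction to each scope $e'\subseteq e$ lies in $R_{e'}$. For each usable $u\in R_e$, put one row into a relation $\rho$. The row equals $u$ on $e$, a fresh identifier $d_{e,u}$ throughout $W\setminus e$, and 0 outside $W$.

We claim that $sol(\Pi_S(\rho))\ne\rho$ iff $N$ is solvable.

A solution of $N$, padded with zeros, belongs to $sol(\Pi_S(\rho))$. It is not a row of $\rho$, since every row contains an identifier.

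Conversely, let $g\in sol(\Pi_S(\rho))\setminus\rho$. It is 0 outside $W$. Suppose $g$ takes the value $d_{e,u}$ at some variable. Only one row contains this identifier, so $g$ agrees with that row on all neighbours of the variable. By inseparability, the agreement spreads over $W\setminus e$ and then to $e$. Thus $g\in\rho$, a contradiction.

So $g$ contains no identifier. Its restriction to a scope $e'$ of $S[W]$ must then come from a usable tuple over some $e\supseteq e'$, and it lies in $R_{e'}$. Hence $g$ restricts to a solution of $N$, which proves the claim.

The construction takes polynomial time. For the first assertion, compose it with the reduction of Theorem 3.1. In step 3 we now search for $S$, an inseparable $S[W]$, and a tight layout in $S[W]$; Lemma 4.1 ensures that the search ends. For the second assertion, which is trivial if $w=1$, apply the reduction of Theorem 3.2 to the schema $S[W]$ of Lemma 4.1 and use Proposition 3.1. □

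### 4.3 The tractability frontier

Corollary 2.1, Proposition 3.1, and Theorems 3.1, 3.2, 4.1 and 4.2 combine as follows.

**Theorem 4.3.**

- *(a) Assume FPT ≠ W[1], and let $\mathcal S$ be a recursively enumerable class of schemas. Each of SOLVE, MIN and JD is FPT over $\mathcal S$ iff $\mathcal S$ has bounded submodular width. If $\mathcal S$ has bounded arity, each is solvable in polynomial time iff $\mathcal S$ has bounded treewidth.*
- *(b) Assume ETH. Over every schema of submodular width $w$, each of SOLVE, EXACT-SOLVE, MIN, MARG and JD has exponent between $\Omega(w/\log2w)$ and $O(w)$. In particular, each is FPT over an arbitrary class of schemas iff that class has bounded submodular width.*

## 5 Summary, discussion, and future research

We have answered Gottlob's structural question for fixed-parameter tractability, and for polynomial time in the case of bounded arity.

- Over recursively enumerable classes of schemas, minimality creates no new fixed-parameter tractable cases. Unless FPT = W[1], the frontier is bounded submodular width.
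- Under ETH, minimality lowers the exponent of a schema by at most a factor $O(\log2w)$, even when exact marginals are supplied.
- Under ETH, the same width governs the testing of minimality, of marginal consistency, and of join dependencies.

For knowledge compilation, this limits what can be gained by choosing the schema carefully. In the worst case, a schema supports fixed-parameter extraction of a solution from exact projections only if it already does so from arbitrary relations. This supports the proposal in [10] to store a full solution with each tuple.

Three questions remain. The first is whether the logarithm can be removed. Doing so for all binary schemas would also remove it from Marx's lower bound for arbitrary binary networks [18].

The second is whether the frontier for EXACT-SOLVE follows from FPT ≠ W[1]. Lemma 3.5 uses the low degree of clauses, and we have no uniform version of Lemma 3.1 for arbitrary truth tables.

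The third concerns a network over one schema that is accompanied by exact projections over a different schema. The scopes of the second schema reveal information but cannot serve as hubs, so our construction does not apply directly.

## Appendix A. Proof of Proposition 3.1

Let $V=var(S)$. A *cost function* is a map $y:S\to\mathbb R_{\ge0}$. Write $|y|=\sum_e y(e)$, and let $y[P]$ be the total cost of the scopes meeting $P\subseteq V$.

Let $d_y(A,B)$ be the least value of $y[P]$ over connected sets $P$ meeting both $A$ and $B$, or $\infty$ if there is none. The inequality $d_y(A,C)\le d_y(A,B)+d_y(B,C)$ holds whenever $B$ is a single variable or a scope.

A *measure* is a map $V\to\mathbb R_{\ge0}$, extended additively to sets. We use the following result, stated with the measure set to zero outside the highly connected set.

**Proposition A.1** (Marx [19, Theorem 5.1]). *There is a constant $\lambda\in(0,1]$ with the following property. If $subw(S)>\frac32(j+1)$ for a positive integer $j$, then there is a measure $\mu$ such that $\mu(V)\ge j$, $\mu(e)\le1$ for all scopes $e$, and*

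$$|y|\ge\lambda\min\{\mu(A),\mu(B)\}$$

*whenever $A,B$ are disjoint and $d_y(A,B)\ge1$.*

We extract well-connected scopes from such a measure and then route between them. Steps 2 and 4 use ball growing in the manner of Leighton and Rao [16].

**Step 1: a linked measure.** Call a measure $\nu$ *linked* if, for every cost function $y$ and every $s>0$,

$$\nu(A),\nu(B)\ge s\quad\Longrightarrow\quad d_y(A,B)\le|y|/s .$$

The sets $A$ and $B$ need not be disjoint.

We show that $\nu=\lambda\mu/2$ is linked. Let $\nu(A),\nu(B)\ge s$. Since $\mu(e)\le1$ for all $e$, we have $\sum_v\mu(v)\,y[\{v\}]\le|y|$. So if $\mu(A\cap B)\ge s$, some $v\in A\cap B$ has $y[\{v\}]\le|y|/s$.

Otherwise, $A\setminus B$ and $B\setminus A$ have $\mu$-measure at least $s/\lambda$. If $d_y(A,B)>|y|/s$, then a multiple of $y$ puts these two sets at distance at least 1 with total cost less than $s$. This contradicts Proposition A.1.

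The linked measures form a closed set. It is also bounded, since $y\equiv1$ gives $\nu(V)\le|S|$. From now on, let $\nu$ be a linked measure of maximum total mass $\omega$. Since $thr(S)\ge1$, we may assume $w>6$. Taking $j=\lfloor w/2\rfloor$ then gives $\omega=\Omega(w)$.

**Step 2: a balanced separation.** *There are sets $A^*,B^*$ of measure at least $\omega/4$ and a cost function $y^*$ with $|y^*|\le12\omega$ and $d_{y^*}(A^*,B^*)\ge1$.*

Start with $U=V$, and repeat the following as long as $\nu(U)>\omega/2$.

The measure $2\nu$ restricted to $U$ has mass greater than $\omega$, so it is not linked. Take witnesses $A,B\subseteq U$ and $y$. Their distance is positive, and it is finite because $\nu$ is linked. After scaling,

$$d_y(A,B)=1,\qquad |y|<2\min\{\nu(A),\nu(B)\}.$$

Put $A_r=A\cup\{v\in U:d_y(A,\{v\})\le r\}$, and define $B_r$ likewise. Then $d_y(A_{1/3},B_{1/3})\ge1/3$. If both sets have measure at least $\omega/4$, they prove the claim with $y^*=3y$. So assume, by symmetry, that $\nu(A_{1/3})<\omega/4$.

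Let $I_i=A_{(1-2^{-i})/3}$. Take the least $i\ge0$ with $\nu(I_{i+1})\le2\nu(I_i)$. Then $\nu(I_i)\ge2^i\nu(A)$. The cost function $y'=6\cdot2^i\,y$ satisfies

$$d_{y'}(I_i,\,U\setminus I_{i+1})\ge1,\qquad |y'|\le12\,\nu(I_i).$$

Mark $I_i$ and delete $I_{i+1}$ from $U$.

Each round deletes a nonempty set of measure less than $\omega/4$. So the process ends with a set $B^*=U$ of measure greater than $\omega/4$. The deleted variables have measure at least $\omega/2$, and the set $A^*$ of marked variables has at least half of that. Let $y^*$ be the sum of the functions $y'$. The marked sets are disjoint, so $|y^*|\le12\omega$.

**Step 3: well-connected scopes.** *Let $k=\lceil12\omega\rceil$ and $K=1152$. There are scopes $r_1,\dots,r_k$ with the following property.*

> (L) *For every cost function $y$, every $s>0$, and all $I,J\subseteq[k]$ with $|I|,|J|\ge s$, there are $i\in I$ and $j\in J$ with $d_y(r_i,r_j)\le K|y|/s$.*

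Consider pairs $(v,P)$ where $v\in A^*$ and $P$ is a connected set that contains $v$ and meets $B^*$. A *flow* assigns weights $g(v,P)\ge0$ to these pairs, with total weight $\omega/8$ and $\sum_P g(v,P)\le\nu(v)$ for each $v$.

Let $|y|=1$. Since $\nu$ is linked, the variables at distance greater than $8/\omega$ from $B^*$ have measure less than $\omega/8$. Hence some flow has $\sum g(v,P)\,y[P]\le1$. By the minimax theorem, one flow $g$ achieves this for all such $y$ at once. Thus

$$\sum_{(v,P)} g(v,P)\,y[P]\le|y|\qquad\text{for every }y.\tag{1}$$

Every set $P$ in the flow has $y^*[P]\ge1$. So for any part of $g$ of weight at least $\omega/16$, some scope meets a portion of it of weight at least

$$\gamma=\frac{\omega/16}{12\omega}=\frac1{192}.$$

We successively remove portions $g_1,\dots,g_k$, each of weight exactly $\gamma$, such that all sets in $g_i$ meet one scope $r_i$. This is possible because $(k-1)\gamma<\omega/16$.

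To verify (L), let $\delta=2|y|/(\gamma s)$. The portions indexed by $I$ have total weight at least $\gamma s$. By (1), weight at least $\gamma s/2$ lies on pairs $(v,P)$ with $y[P]\le\delta$. Their first components form a set $A$ with $\nu(A)\ge\gamma s/2$. Obtain $B$ from $J$ in the same way.

Since $\nu$ is linked, $d_y(A,B)\le\delta$. Joining three connected sets gives $d_y(r_i,r_j)\le3\delta=K|y|/s$ for some $i\in I$ and $j\in J$.

**Step 4: a small ball.** *Let $|y|=1$ and $\varepsilon=8K/k$. For some $u\in[k]$, at least $7k/8$ indices $i$ satisfy $d_y(r_u,r_i)\le(\log k+2)\varepsilon$.*

Let $D_j(u)=\{u\}\cup\{i:d_y(r_u,r_i)\le j\varepsilon\}$. Suppose that all these balls with $j\le\log k+1$ have fewer than $k/4$ elements.

Start with $U=[k]$. While $|U|>k/2$, choose $u\in U$ and the least integer $j\ge0$ such that

$$|D_{j+1}(u)\cap U|\le2\,|D_j(u)\cap U|.$$

Then $j\le\log k$. Mark $D_j(u)\cap U$ and delete $D_{j+1}(u)$ from $U$.

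At the end, at least $k/4$ indices are marked and at least $k/4$ remain. The scope of each marked index has distance greater than $\varepsilon$ from that of each remaining index. This contradicts (L).

So some ball $D_j(u)$ with $j\le\log k+1$ has at least $k/4$ elements. By (L) with $s=k/8$, fewer than $k/8$ indices have their scope at distance greater than $\varepsilon$ from all scopes of this ball. The triangle inequality gives the claim.

**Step 5: the layout.** A *column* consists of a scope $c$ and, for at least $7k/8$ indices $h$, a connected set $B_h$ meeting $r_h$ and $c$. Consider the finite zero-sum game in which one player picks a column, the other picks a scope $e$, and the first pays the number of sets $B_h$ that meet $e$.

By Step 4, against every mixed strategy $y$ there is a column with expected payment at most $8K(\log k+2)$. The first player therefore has a rational mixed strategy that guarantees this bound. Write it as the uniform distribution on a list of $L$ columns.

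These columns form a $k\times L$ matrix with at most $kL/8$ entries missing and depth at most $8K(\log k+2)L$. By Lemma 3.2,

$$thr(S)\ge\frac{k}{64K(\log k+2)}.$$

The right-hand side increases with $k$, and $k=\Omega(w)$. This proves Proposition 3.1. □

## References

[1] M. Abo Khamis, H. Q. Ngo, D. Suciu. What do Shannon-type inequalities, submodular width, and disjunctive Datalog have to do with one another? *PODS*, 2017.

[2] S. Abramsky, G. Gottlob, P. G. Kolaitis. Robust constraint satisfaction and local hidden variables in quantum mechanics. *IJCAI*, 2013.

[3] M. Ben-Or, S. Goldwasser, A. Wigderson. Completeness theorems for non-cryptographic fault-tolerant distributed computation. *STOC*, 1988.

[4] C. Berkholz, N. Schweikardt. Constant delay enumeration with FPT-preprocessing for conjunctive queries of bounded submodular width. *MFCS*, 2019.

[5] A. Broadbent, A. B. Grilo. QMA-hardness of consistency of local density matrices with applications to quantum zero-knowledge. *FOCS*, 2020.

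[6] R. Cramer, I. Damgård, B. Schoenmakers. Proofs of partial knowledge and simplified design of witness hiding protocols. *CRYPTO*, 1994.

[7] G. Escamocher, B. O'Sullivan. Pushing the frontier of minimality. *Theoretical Computer Science* 745, 2018.

[8] A. Z. Fan, P. Koutris, H. Zhao. The fine-grained complexity of Boolean conjunctive queries and sum-product problems. *ICALP*, 2023. arXiv:2304.14557.

[9] E. C. Freuder. Complexity of k-tree structured constraint satisfaction problems. *AAAI*, 1990.

[10] G. Gottlob. On minimal constraint networks. *Artificial Intelligence* 191–192, 2012. arXiv:1103.1604.

[11] M. Grohe. The complexity of homomorphism and constraint satisfaction problems seen from the other side. *Journal of the ACM* 54(1), 2007.

[12] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[13] L. Ham, M. Jackson. All or nothing: toward a promise problem dichotomy for constraint problems. *CP*, 2017. arXiv:1611.00886.

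[14] P. Honeyman, R. E. Ladner, M. Yannakakis. Testing the universal instance assumption. *Information Processing Letters* 10(1), 1980.

[15] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* 63(4), 2001.

[16] T. Leighton, S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *Journal of the ACM* 46(6), 1999.

[17] D. Maier, Y. Sagiv, M. Yannakakis. On the complexity of testing implications of functional and join dependencies. *Journal of the ACM* 28(4), 1981.

[18] D. Marx. Can you beat treewidth? *Theory of Computing* 6, 2010.

[19] D. Marx. Tractable hypergraph properties for constraint satisfaction and conjunctive queries. *Journal of the ACM* 60(6), 2013. arXiv:0911.0801.

[20] U. Montanari. Networks of constraints: fundamental properties and applications to picture processing. *Information Sciences* 7, 1974.

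[21] L. H. Ozarow, A. D. Wyner. Wire-tap channel II. *AT&T Bell Laboratories Technical Journal* 63(10), 1984.

[22] I. Pitowsky. Correlation polytopes: their geometry and complexity. *Mathematical Programming* 50, 1991.

[23] A. Shamir. How to share a secret. *Communications of the ACM* 22(11), 1979.
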